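\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{xspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ALG}{ALG}
\DeclareMathOperator{\BP}{BP}
\DeclareMathOperator{\MIG}{MIG}
\DeclareMathOperator{\spn}{span}
\newcommand{\RSiC}{$RSiC$\xspace}
\newcommand{\FF}{\textit{FirstFit}\xspace}
\newcommand{\NF}{\textit{NextFit}\xspace}
\newcommand{\AF}{\textit{AnyFit}\xspace}
\newcommand{\HA}{\textit{Harmonic}\xspace}

\title{Renting Servers in the Cloud:\\ Guarantees at Every Instant for Equal Duration Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the problem of renting servers in the cloud, jobs arrive online and are assigned irrevocably to servers of unit capacity. Masoori, Narayanan and Pankratov showed that if all jobs have the same duration, then at every instant \NF uses at most twice as many servers as an optimal repacking of the active jobs. We ask for the best factor that any algorithm can guarantee in this sense, for jobs of equal duration. Without an additive constant the answer is $2$. Suppose that an additive constant is allowed and that job sizes are at most $\alpha$. The \HA algorithm then comes arbitrarily close to the constant $h_r$ of bounded-space bin packing, where $r=\lfloor 1/\alpha\rfloor$ and $h_1\approx1.691$, $h_2\approx1.423$, $h_3\approx1.302$. We prove that $h_r$ is the optimal online factor if and only if $\alpha\le 1/2$. The lower bound allows randomization and any number of open servers. For $\alpha\le1/3$ it holds even offline and for the total rental cost, so that $h_r$ is exactly the asymptotic price of forbidding migration. For $\alpha>1/2$ we prove an online lower bound of $1.688$, and we give a deterministic online algorithm that improves on $h_1$ by a very small positive constant.
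\end{abstract}

\section{Introduction}

Consider a provider that runs jobs of a fixed duration on rented servers. Each job must be placed when it arrives and cannot be moved afterwards. As old jobs finish, they leave behind servers that are partly empty but must still be paid for. The provider would like the number of running servers to follow the demand at all times, both when it rises and when it falls. How closely can this be done?

The setting is that of \emph{renting servers in the cloud} (\RSiC), introduced by Li et al.~\cite{LTC}. Job $i$ has a size $x_i\in(0,1]$ and an arrival time $s_i$. In the equal duration case it is active during $[s_i,s_i+1)$. The active jobs on a server must have total size at most $1$. Let $\ALG(\sigma,t)$ be the number of servers on which an algorithm has an active job at time $t$ on input $\sigma$. The cost of the algorithm is the integral of this quantity. Let $\BP(\sigma,t)$ be the least number of servers that can hold the jobs active at time $t$. We call an algorithm \emph{$(\rho,\delta)$-instantaneous} if
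\begin{equation}\label{eq:def}
\ALG(\sigma,t)\le\rho\cdot\BP(\sigma,t)+\delta\qquad\text{for all inputs $\sigma$ and all times $t$.}
\end{equation}
For a randomized algorithm we take the expectation on the left. Integrating~\eqref{eq:def} bounds the cost by $\rho\cdot\MIG(\sigma)+\delta\cdot\spn(\sigma)$. Here $\MIG(\sigma)=\int\BP(\sigma,t)\,dt$ is the optimal cost when jobs may migrate freely, and $\spn(\sigma)$ is the length of time during which some job is active.

Masoori, Narayanan and Pankratov~\cite{MNP} proposed bounds for a fixed time as a route to sharper analyses of \RSiC. Their proof that \NF is $2$-competitive for equal durations shows that it is $(2,0)$-instantaneous. This property is rare. Suppose that $k\ge3$ jobs of size $1-1/k$ arrive at time $0$, and $k$ jobs of size $1/k$ arrive at time $1/2$ (compare~\cite{LTC}). At time $1$, \FF and every other \AF algorithm runs $k$ servers, although one would do. We ask which values of $\rho$ can be achieved at all.

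Call an input an \emph{$\alpha$-input} if all durations are equal and all sizes are at most $\alpha$. Let $\rho(\alpha)$ be the infimum of those $\rho$ for which some deterministic online algorithm is $(\rho,\delta)$-instantaneous on $\alpha$-inputs, for some constant $\delta$. The \HA algorithm of Lee and Lee~\cite{LL} fills each server with consecutive jobs of one size class. It follows easily that $\rho(\alpha)\le h_r$, where $r=\lfloor1/\alpha\rfloor$ and $h_r$ is the limiting ratio of \HA for bin packing with sizes at most $1/r$. For example,
\[
h_1=1+\tfrac12+\tfrac16+\tfrac1{42}+\dots\approx1.69103,\qquad
h_2=1+\tfrac13+\tfrac1{12}+\tfrac1{156}+\dots\approx1.42312 .
\]
In classical bin packing, \HA is beaten by algorithms that keep many bins open and mix size classes in them. In our problem a mixed server becomes a liability once its older jobs have left. We show that mixing still helps precisely when jobs may be larger than half a server.

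Our main results, all for jobs of equal duration, are as follows.
\begin{enumerate}
\item No algorithm, even an offline one, is $(\rho,0)$-instantaneous with $\rho<2$. Thus \NF is optimal when no additive term is allowed (Corollary~\ref{cor:strict}).
\item For $\alpha\le1/2$ we have $\rho(\alpha)=h_r$, and randomization does not help (Theorem~\ref{thm:small}).
\item For $\alpha\le1/3$, no bound of the form $\rho\cdot\MIG+\delta\cdot\spn$ with $\rho<h_r$ holds for the total cost, even for an optimal offline schedule without migration (Theorem~\ref{thm:offline}).
\item For $\alpha>1/2$ we have $\rho(\alpha)>1.688$, and the bound also holds for randomized online algorithms (Theorem~\ref{thm:largeLB}).
\item For $\alpha>1/2$ we have $\rho(\alpha)<h_1$ (Theorem~\ref{thm:largeUB}).
\end{enumerate}
The last two results determine $\rho(\alpha)$ for $\alpha>1/2$ to within $0.003$; we do not find its exact value. The improvement over $h_1$ is far too small to matter in practice. Its purpose is to show that the threshold $1/2$ in the second result is sharp. All our lower bounds compare with the repacking optimum. They are not lower bounds on the competitive ratio against an optimum that cannot migrate jobs.

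Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} restates the problem in terms of windows of a list. Section~\ref{sec:strict} treats the case $\delta=0$. Sections~\ref{sec:small} and~\ref{sec:large} treat $\alpha\le1/2$ and $\alpha>1/2$, respectively. Section~\ref{sec:conclusion} lists open problems.

\section{Related Work}\label{sec:related}

Lee and Lee~\cite{LL} introduced \HA and proved that $h_1$ is the best asymptotic ratio for online bin packing with a bounded number of open bins. The size sequences behind the constants $h_r$ appear in the work of Galambos~\cite{Gal}; see the survey~\cite{CW} for results with bounded item sizes. With unboundedly many open bins, the ratio $1.57829$ is achievable~\cite{BBDEL1}, and $1.54278$ is a lower bound~\cite{BBDEL2}. Lower bounds for bin packing carry over to $\rho(1)$, but by~\cite{BBDEL1} this route cannot give more than $1.57829$.

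We use two ideas from this literature. Our online lower bounds add up the guarantees for several sublists with suitable multipliers, as classical lower bounds do for prefixes~\cite{vV}. Our algorithm sets aside a fixed fraction of certain size classes for mixed bins, as do Refined Harmonic~\cite{LL} and its successors~\cite{Sei}. The new difficulty is that a mixed bin can be cut by either end of the set of active jobs.

For \RSiC with durations in $[1,\mu]$, Li et al.~\cite{LTC} compared \AF algorithms with the repacking optimum. Kamali and L\'opez-Ortiz~\cite{KL} proved that \NF is $(2\mu+1)$-competitive, and Ren~\cite{Ren} proved that \FF is $(\mu+3)$-competitive. The work closest to ours is~\cite{MNP}, discussed above. Li, Masoori, Narayanan and Pankratov~\cite{LMNP} also bound the number of servers of certain \AF algorithms at a fixed time, but their bound involves jobs that have already finished.

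Several other models combine packing with time. Dynamic bin packing~\cite{CGJ} compares only the peak numbers of bins. Fully dynamic bin packing asks for a guarantee at every step but permits repacking; see, for example,~\cite{GGKW}. Beigel and Fu~\cite{BF} give streaming algorithms that approximate the optimum for a sliding window, without irrevocable assignments. Lu, Ren and Liu~\cite{LRL} let items wait before they are packed, and charge each bin for its longest wait. We are not aware of earlier work on the best possible factor in~\eqref{eq:def}.

\section{Preliminaries}\label{sec:prelim}

A \emph{bin} is a set of jobs of total size at most $1$. A \emph{window} of a list of jobs is a contiguous sublist. We write $\BP(W)$ for the least number of bins that hold the window $W$. In a packing of the whole list, $W$ \emph{touches} a bin if the bin contains a job of $W$. Jobs of equal duration finish in their order of arrival, so the active jobs always form a window.

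\begin{lemma}\label{lem:windows}
\begin{itemize}
\item[(i)] Suppose that an online bin packing algorithm packs every list so that each window $W$ touches at most $\rho\BP(W)+\delta$ bins. Then there is a $(\rho,\delta)$-instantaneous online algorithm.
\item[(ii)] Suppose that some online algorithm, possibly randomized, is $(\rho,\delta)$-instantaneous on $\alpha$-inputs. Take a list with sizes at most $\alpha$. Give each job a value and each window $V$ a mass $p(V)\ge0$, so that the value of every possible bin is at most the total mass of the windows that touch it. Then the total value of the list is at most $\sum_V p(V)(\rho\BP(V)+\delta)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), rent a server for a bin whenever the bin holds an active job.

For (ii), let the $i$-th of the $n$ jobs arrive at time $i/(n+1)$. All jobs overlap, so the servers of the algorithm form a packing into bins. Let $V$ consist of jobs $i,\dots,j$. If the input is stopped after job $j$, then these jobs are assigned in the same way, and $V$ is the set of jobs active at time $1+(i-\frac12)/(n+1)$. Hence $V$ touches at most $\rho\BP(V)+\delta$ bins in expectation. Multiply by $p(V)$ and sum over $V$.
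\end{proof}

For an integer $r\ge1$ define
\[
k_1=r,\qquad k_2=r+1,\qquad k_{i+1}=k_i(k_i+1)\ \ (i\ge2),\qquad q_i=k_i+1,
\]
and let $h_{r,m}=1+\sum_{i=2}^m1/k_i$ and $h_r=\lim_m h_{r,m}$. For $i\ge2$ we have $k_i=q_1\cdots q_{i-1}$ and $1/q_i=1/k_i-1/k_{i+1}$. Consequently,
\begin{equation}\label{eq:syl}
\frac r{q_1}+\sum_{i=2}^m\frac1{q_i}=1-\frac1{k_{m+1}}
\qquad\text{and}\qquad
\sum_{i=1}^m\frac1{q_i}<\frac2{r+1}.
\end{equation}
A job has \emph{class} $k$ if its size lies in $(\frac1{k+1},\frac1k]$, and then its \emph{weight} is $1/k$. We write $w(F)$ for the total weight of a set $F$. A job of size $x\le1/k$ has weight between $x$ and $(1+1/k)x$. The next two lemmas are standard, and we prove them in the form that we need.

\begin{lemma}\label{lem:round}
Suppose that a bin consists of $n_i$ jobs of class $k_i$ for $i=1,\dots,j$, where $n_j\ge1$. Then $\sum_{i<j}n_i/q_i+n_j/k_j\le1$.
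\end{lemma}
\begin{proof}
We have $1-\sum_{i<j}n_i/q_i=z/k_j$ for an integer $z\le k_j$. Since $n_j/q_j<z/k_j$, we get $n_j<z+z/k_j\le z+1$. Thus $n_j\le z$.
\end{proof}

\begin{lemma}\label{lem:weight}
Every bin $F$ of jobs of size at most $1/r$ has $w(F)\le h_r$. If $w(F)>h_{r,m+1}$ for some $m\ge2$, then $F$ contains $r$ jobs of class $r$ and a job of each class $k_2,\dots,k_m$.
\end{lemma}
\begin{proof}
If $F$ has $j\le r-1$ jobs of class $r$, then $w(F)\le\frac jr+(1-\frac j{r+1})\frac{r+2}{r+1}$. This expression increases with $j$. At $j=r-1$ it equals $1+\frac1{r+1}+\frac{r-1}{r(r+1)^2}$, which is at most $h_{r,3}$.

Otherwise, let $i\ge2$ be least such that $F$ has no job of class $k_i$. Remove the $r$ jobs of class $r$ and one job of each class $k_2,\dots,k_{i-1}$. By~\eqref{eq:syl}, the remaining jobs have total size less than $1/k_i$. Each of them has size at most $1/q_i$, so they weigh at most $(1+1/q_i)/k_i=1/k_i+1/k_{i+1}$ in total. Hence $w(F)\le h_{r,i+1}$. Both claims follow.
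\end{proof}

\HA with parameter $M\ge2$ packs the jobs of each class $k<M$ separately, with $k$ consecutive jobs of the class in each bin. It packs all other jobs by \NF, ignoring departures. Each closed bin weighs at least $1-1/M$. In each of the $M$ groups, every bin touched by a window $W$, except perhaps the first and the last, is closed and contained in $W$. So the number of bins touched by $W$ is at most
\begin{equation}\label{eq:harm}
\frac M{M-1}\,w(W)+2M .
\end{equation}
Together with Lemmas~\ref{lem:windows} and~\ref{lem:weight}, this gives our baseline.

\begin{corollary}\label{cor:harm}
For every $\alpha\in(0,1]$ we have $\rho(\alpha)\le h_r$, where $r=\lfloor1/\alpha\rfloor$.
\end{corollary}

Finally, $\OPT(\sigma)$ denotes the least cost of an offline schedule without migration.

\section{Tight Strict Ratio $2$}\label{sec:strict}

In this section we show by a short argument that the factor $2$ of~\cite{MNP} cannot be improved without an additive term. It suffices to use small jobs of a single size.

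\begin{theorem}\label{thm:strict}
For every $\alpha\in(0,1]$ and $\rho<2$ there is an $\alpha$-input $\sigma$ with $\OPT(\sigma)>\rho\cdot\MIG(\sigma)$.
\end{theorem}
\begin{proof}
Take a large integer $g$ and put $\tau=(1-1/g^2)/g$. For $i=1,\dots,n$, job $i$ has size $1/g$ and arrives at time $i\tau$. Any $g+1$ consecutive jobs overlap for time $1/g^2$, and no $g+2$ jobs overlap. Hence $\MIG(\sigma)\le n\tau+1+n/g^2$.

Fix a schedule. For $g\le i\le n$, the jobs $i-g+1,\dots,i$ are active throughout $[i\tau,(i+1)\tau)$. Call $i$ \emph{lucky} if these jobs share one server. Two lucky indices differ by at least $g$, because otherwise $g+1$ consecutive jobs would share a server. The schedule therefore costs at least $\tau(2(n-g+1)-n/g)$. The ratio of the two bounds tends to $2$ if we let $n\to\infty$ and then $g\to\infty$.
\end{proof}

\begin{corollary}\label{cor:strict}
No algorithm, even a randomized or offline one, is $(\rho,0)$-instantaneous on $\alpha$-inputs with $\rho<2$.
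\end{corollary}

\section{Jobs of Size at Most $1/2$}\label{sec:small}

Throughout this section $r=\lfloor1/\alpha\rfloor\ge2$. Both lower bounds use the following periodic list. Fix $m\ge2$. For $1\le i\le m$, a job of \emph{type} $i$ has size $1/q_i+\gamma$. We choose $\gamma>0$ so small that this size is at most $\alpha$ and has class $k_i$, and that $r$ jobs of type $1$ fit in a bin with one job of every other type. This is possible by~\eqref{eq:syl}.

A \emph{block} of type $1$ has $rn$ jobs, and a block of any other type has $n$ jobs. The list consists of blocks of types $1,2,\dots,m$, repeated $T$ times. We number the blocks $b=1,\dots,Tm$. Let $i(b)$ be the type of block $b$, extended periodically to all integers. Any $m$ consecutive blocks fit in $n$ bins, and the whole list weighs $Tn\,h_{r,m}$.

\subsection{Lower Bound for Online Algorithms}

\begin{theorem}\label{thm:small}
Let $\alpha\le1/2$ and $r=\lfloor1/\alpha\rfloor$. If an online algorithm, possibly randomized, is $(\rho,\delta)$-instantaneous on $\alpha$-inputs, then $\rho\ge h_r$. In particular, $\rho(\alpha)=h_r$.
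\end{theorem}
\begin{proof}
Put $p_i=1/q_i$ for $i<m$, and $p_m=1-\sum_{i<m}p_i$. By~\eqref{eq:syl},
\begin{equation}\label{eq:pm}
p_m>\frac1{q_m}+1-\frac2{r+1}\ge\frac1{q_m}+\frac1{q_1}.
\end{equation}
The last inequality is the only place where we use $r\ge2$.

For $1\le b\le Tm+m-1$, let $V_b$ consist of those of the blocks $b-m+1,\dots,b$ that exist. Give $V_b$ mass $p_{i(b)}$. The total mass is at most $T+1$, and the windows that contain any given block have total mass $1$. We verify the condition of Lemma~\ref{lem:windows}(ii), with weights as values.

Let $F$ be a bin, and let $f$ and $\ell$ be the first and last blocks from which it has a job. If $\ell-f\ge m$, then the windows touching $F$ have mass at least $2>h_r\ge w(F)$. So assume that $\ell-f<m$. The windows touching $F$ are then $V_f,\dots,V_{\ell+m-1}$, and their mass is
\[
P=1+\sum_{b=f}^{\ell-1}p_{i(b)} .
\]
Let $n_i\le k_i$ be the number of jobs of type $i$ in $F$. Their weight satisfies
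\begin{equation}\label{eq:bonus}
\frac{n_i}{k_i}=\frac{n_i}{q_i}+\frac{n_i}{k_iq_i}\le\frac{n_i}{q_i}+\frac1{q_i}.
\end{equation}

\emph{Case 1: one of the blocks $f,\dots,\ell-1$ has type $m$.} Summing~\eqref{eq:bonus} gives $w(F)\le1+\sum_{b=f}^{\ell}1/q_{i(b)}$. This is at most $P$ by~\eqref{eq:pm}, since $1/q_{i(\ell)}\le1/q_1$.

\emph{Case 2: none of them has type $m$.} Then $i(f)<i(f+1)<\dots<i(\ell)$. Apply~\eqref{eq:bonus} to all these types except the last, and apply Lemma~\ref{lem:round} with $j=i(\ell)$. This gives $w(F)\le1+\sum_{b=f}^{\ell-1}1/q_{i(b)}=P$.

Lemma~\ref{lem:windows}(ii) now yields $Tn\,h_{r,m}\le(T+1)(\rho n+\delta)$. Letting $n$, $T$ and $m$ tend to infinity, we obtain $\rho\ge h_r$. The matching upper bound is Corollary~\ref{cor:harm}.
\end{proof}

\subsection{Offline Lower Bound for Jobs of Size at Most $1/3$}

The previous proof relies on the algorithm not knowing where the input stops. We now spread the blocks over time and bound the total cost of every schedule. A server can now run for many periods and reuse the space of finished jobs, so its jobs need not form a bin. We show that it must leave enough capacity unused around each arrival and each departure.

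\begin{theorem}\label{thm:offline}
Let $\alpha\le1/3$ and $r=\lfloor1/\alpha\rfloor$. For all $0\le\rho<h_r$ and $\delta\ge0$ there is an $\alpha$-input $\sigma$ with
\[
\OPT(\sigma)>\rho\cdot\MIG(\sigma)+\delta\cdot\spn(\sigma).
\]
\end{theorem}
\begin{proof}
By~\eqref{eq:syl}, $\sum_{i\le m}2/q_i<4/(r+1)\le1$. So we can choose $0=\phi_1<\dots<\phi_m<1$ such that the open intervals with center $\phi_i+j$ and radius $1/q_i$ are pairwise disjoint, over all $i\le m$ and $j\in\mathbb Z$. Call their centers \emph{grid points}. The blocks of type $i$ arrive at the times $\phi_i+j$ for $0\le j<T$. Every job has duration $1+\eta$, where $\eta=1/(mT)$. Rescaling time to make the duration $1$ does not affect the statement.

Two blocks of the same type are simultaneously active for a total time of at most $mT\eta=1$. At these times $\BP(\sigma,t)\le2n$, and at all other times $\BP(\sigma,t)\le n$. Hence $\spn(\sigma)\le T+2$ and $\MIG(\sigma)\le n(T+3)$. We claim that every server costs at least the weight of its jobs. Then $\OPT(\sigma)\ge Tn\,h_{r,m}$, and the theorem follows by taking $m$, $T$ and $n$ large.

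Fix a server. For each block $b$ from which it has a job, let $s_b$ be the arrival time and put $I_b=[s_b,s_b+1]$. The server is active throughout these closed intervals. It suffices to prove the claim for each connected component of their union. Let $I=[s_f,s_\ell+1]$ be such a component, and consider only the blocks that form it. If $f=\ell$, then the weight is at most $1=|I|$. So assume that $f<\ell$.

Let the server have $n_b$ jobs from block $b$, and put $e_b=1/q_{i(b)}$ and $z_b=n_be_b$. For $t\in I$ let
\[
u(t)=1-\sum_{b:\,t\in I_b}z_b .
\]
The capacity constraint gives $u(t)\ge0$ for every $t\in I$. We have $|I|=\sum_bz_b+\int_Iu$, whereas the weight is $\sum_b(z_b+z_b/k_{i(b)})$. So we must show that
\begin{equation}\label{eq:waste}
\int_Iu(t)\,dt\ge\sum_b\frac{z_b}{k_{i(b)}} .
\end{equation}

For $b\ne f$, the interval $(s_b-e_b,s_b)$ lies in $I$ and contains no grid point. Every $I_{b'}$ that meets it therefore contains $s_b$. Since $u(s_b)\ge0$, we get $u\ge z_b$ on this interval. Symmetrically, for $b\ne\ell$ we have $u\ge z_b$ on $(s_b+1,s_b+1+e_b)$. Assign these intervals to block $b$. In addition, assign to block $f$ the interval $(s_f,s_f+e_f)$, on which $u=1-z_f$. Assign to block $\ell$ the interval $(s_\ell+1-e_\ell,s_\ell+1)$, on which $u=1-z_\ell$. The assigned intervals are distinct halves of the intervals around grid points, so they are pairwise disjoint.

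A block $b\notin\{f,\ell\}$ receives an integral of at least $2e_bz_b\ge z_b/k_{i(b)}$. A block $b\in\{f,\ell\}$ receives at least $e_bz_b+e_b(1-z_b)=e_b$. This is at least $z_b/k_{i(b)}$, because $n_b\le k_{i(b)}$. Inequality~\eqref{eq:waste} follows.
\end{proof}

Combining this theorem with Corollary~\ref{cor:harm} determines the asymptotic value of migration.

\begin{corollary}
Let $\alpha\le1/3$ and $r=\lfloor1/\alpha\rfloor$. Then $h_r$ is the infimum of those $\rho$ for which there is a constant $\delta$ such that $\OPT\le\rho\cdot\MIG+\delta\cdot\spn$ on all $\alpha$-inputs.
\end{corollary}

\section{Allowing Jobs Larger than $1/2$}\label{sec:large}

In this section $r=1$, so that $(k_i)=(1,2,6,42,1806,\dots)$. Inequality~\eqref{eq:pm} fails in this case. We first show that a different list gives almost the same lower bound. We then show that $h_1$ itself can be beaten.

\subsection{Lower Bound}

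\begin{theorem}\label{thm:largeLB}
Let $\alpha>1/2$. If an online algorithm, possibly randomized, is $(\rho,\delta)$-instantaneous on $\alpha$-inputs, then $\rho\ge110209/65275>1.688$.
\end{theorem}
\begin{proof}
Let $A,B,C,D,E$ be jobs of sizes $1/q+\gamma$ for $q=2,3,7,43,1807$, respectively. Choose $\gamma>0$ so small that the sizes are at most $\alpha$ and have classes $k_1,\dots,k_5$, that the five jobs fit in one bin, and that $D$ and $E$ together have size at most $1/42$. Let $n$ be a multiple of $1806$ and let $T$ be even. The list is
\[
G_0\,A^n\,G_1\,A^n\cdots A^n\,G_T,\qquad\text{where}\quad
G_i=\begin{cases}B^n&\text{if $i$ is even,}\\ C^nD^nE^n&\text{if $i$ is odd.}\end{cases}
\]
The \emph{main} windows are $G_0$, $G_T$, and $G_{i-1}A^nG_i$ for $1\le i\le T$. Each of them gets mass $1$ and fits in $n$ bins. Inside each odd $G_i$, the window $D^nE^n$ gets mass $1/3$ and fits in $n/42$ bins, and the window $E^n$ gets mass $1/18$ and fits in $n/1806$ bins. The jobs get the following values $y$:
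\[
\begin{array}{c|ccccc}
&A&B&C&D&E\\\hline
y&1&1&1/3&1/18&1/756\\
qy&2&3&7/3&43/18&1807/756
\end{array}
\]

We verify the condition of Lemma~\ref{lem:windows}(ii) for a bin $F$. Each $G_i$ lies in two main windows.
\begin{itemize}
\item If $F$ meets no $G_i$, then it is a single $A$, which lies in a main window.
\item If $F$ meets at least two of the $G_i$, then at least three main windows touch it. Its value is at most $3$, since $qy\le3$ for every job.
\item If $F$ meets only $G_i$ with $i$ even, then it has at most two jobs and value at most $2$.
\item Suppose that $F$ meets only $G_i$ with $i$ odd. According as its smallest job is $C$, $D$ or $E$, the windows touching it have mass at least $P=2$, $7/3$ or $43/18$. This job has value $P/k$, where $k$ is its class. Every larger job in $F$ satisfies $qy\le P$, since $F$ contains no $B$. By Lemma~\ref{lem:round}, the value of $F$ is at most $P$.
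\end{itemize}
Applying Lemma~\ref{lem:windows}(ii) and letting $n,T\to\infty$, we obtain
\[
\rho\ge\frac{3+\frac13+\frac1{18}+\frac1{756}}{2+\frac1{3\cdot42}+\frac1{18\cdot1806}}=\frac{110209}{65275}.\qedhere
\]
\end{proof}

\subsection{Upper Bound: The Algorithm}

The rest of this section proves the following theorem.

\begin{theorem}\label{thm:largeUB}
There are constants $\varepsilon>0$ and $\delta$ and a deterministic online algorithm that is $(h_1-\varepsilon,\delta)$-instantaneous on all inputs with equal durations. In particular, $\rho(\alpha)<h_1$ for all $\alpha>1/2$.
\end{theorem}

By Lemma~\ref{lem:windows}(i), it suffices to describe a bin packing algorithm. From now on, a job has \emph{type} $A$, $B$, $C$ or $D$ if its size lies in $(1/q,\,1/q+10^{-4}]$ for $q=2$, $3$, $7$ or $43$, respectively. These types have weights $1$, $1/2$, $1/6$ and $1/42$. All other jobs are \emph{untyped}.

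\begin{lemma}\label{lem:stable}
A bin of weight greater than $h_{1,5}$ contains exactly one job of each of the four types.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:weight}, the bin has jobs of classes $1$, $2$, $6$ and $42$. Its other jobs have total size less than $1/1806$, so they are untyped. If one of the four jobs were untyped as well, then the other jobs would weigh at most $\frac{1807}{1806}(\frac1{1806}-10^{-4})<\frac1{1806}$. The bin would then weigh less than $h_{1,5}$.
\end{proof}

Thus we need to improve on \HA only for windows with almost equally many jobs of the four types. To do so, we divert a small fraction of the typed jobs to subroutines, called \emph{modules}, that mix types.

\paragraph{Rounds and units.}
The jobs of each type are divided into \emph{rounds} of $N$ consecutive jobs of that type, where $N$ is a large constant. When the first job of a round arrives, we reserve places for all $N$ jobs of the round. We may therefore describe the algorithm as if a whole round arrived at once. From each round, each module takes some groups of jobs, called \emph{units}. All remaining jobs of the round, and all untyped jobs, go to one copy of \HA with parameter $M>42$.

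A \emph{half-unit} is one $B$, three $C$'s, or twenty-one $D$'s. Each half-unit weighs $1/2$. The modules only form subsets of the following sets, each of which fits in a bin even when all sizes are at their upper limits:
\[
A+21D,\qquad A+B+C,\qquad A+B+3D,\qquad A+3C+3D,\qquad 2B+2C .
\]

Every module has its own bins. A unit designated as a \emph{leader} opens a new bin. That bin is \emph{waiting} until it receives a unit designated as a \emph{follower}. Among the waiting bins that are eligible for it, a follower joins the one that most recently received a unit. If there is no such bin, the follower gets a new bin, which is not waiting. In the first two kinds of modules below, the bins eligible for an $A$ are those led by a half-unit, and the bins eligible for a half-unit are those led by an $A$. We use the constants
\[
\theta=1/5000,\qquad K=2/\theta,\qquad R=12/\theta .
\]

\paragraph{The pair module for $X\in\{B,C,D\}$.}
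Each $X$-round supplies one leading and one following half-unit. Each $A$-round supplies two leading and two following $A$'s.

\paragraph{The rider module for $X\in\{C,D\}$.}
For $X=C$, the \emph{host rounds} are the $B$-rounds, and a \emph{rider} is a unit of one $C$. For $X=D$, the host rounds are the $B$-rounds and the $C$-rounds, and a rider is a unit of three $D$'s. Each host round supplies $K$ leading and $K$ following half-units. Each $A$-round supplies $4K$ leading and $4K$ following $A$'s. Each $X$-round supplies one rider. The module starts with an infinite stock of empty waiting bins, regarded as having been opened by fictitious leading $A$'s at steps $-1,-2,\dots$.

A rider \emph{selects} the most recently opened waiting bin that has not been selected before. If this bin is led by a half-unit, the rider is placed in it. Suppose instead that it is led by a real or fictitious $A$. For $X=C$, the rider is then passed to \HA. For $X=D$, it is still placed in the bin, and it is called a \emph{debt}.

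\paragraph{The token module.}
The algorithm has exactly one rider module for $D$, and it records the debts of that module using two stacks $S_1$ and $S_2$. Initially each stack holds infinitely many \emph{blanks}.
\begin{itemize}
\item Each debt pushes a \emph{token} on $S_1$.
\item Each $B$-round pushes eight blanks on each stack.
\item Each $A$-round pops an element from $S_1$ and pushes it on $S_2$.
\item Each $C$-round pops an element from $S_2$. The round is \emph{activated} if this element is a token.
\end{itemize}
To a token module, each activated round supplies one leader made of two $C$'s. Each $B$-round supplies eight followers, each made of two $B$'s. All waiting bins of the module are eligible for these followers.

\medskip
The algorithm runs one rider module for $D$, $R$ rider modules for $C$, $R$ token modules, and $Q$ copies of each of the three pair modules. The constants $Q$, $N$ and $M$ are chosen below.

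The roles of the modules are as follows. In a window with almost equally many jobs of each type, the pair modules never lose, and they gain unless the $A$'s of the window are nearly consecutive. In that case the rider module for $D$ gains, unless many $D$'s but few $B$'s and $C$'s precede the $A$'s. In this last case the $B$'s and $C$'s come after the $A$'s. Depending on their order, the rider modules for $C$ or the token modules then repay the loss.

\subsection{Upper Bound: The Analysis}

Fix a window $W$. Its \emph{rounds} are those whose first job lies in $W$, and its \emph{units} are those supplied by these rounds. The \emph{saving} of a module is the weight of the units of $W$ placed in it, minus the number of its bins that receive such a unit. At most four earlier rounds extend into $W$, and at most four rounds of $W$ extend beyond it. By~\eqref{eq:harm}, the number of bins touched by $W$ is therefore at most
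\begin{equation}\label{eq:total}
\frac M{M-1}\,w(W)-(\text{total saving of all modules})+O(M+N).
\end{equation}

Until the final proof we view $W$ as a sequence of rounds. A \emph{cut} is a position between two rounds or at an end of $W$. For a segment $J$, let $a(J),b(J),c(J),d(J)$ be its numbers of rounds of the four types. We write $x(J)$ for the number of rounds of a generic type $X$.

Let $\lambda>0$ be a sufficiently small absolute constant. The constants hidden in $O(\lambda n)$ below depend only on $\theta$, $K$ and $R$. In particular, they do not depend on $\lambda$, $Q$, $N$ or $M$. We call $W$ \emph{balanced}, with parameter $n\ge2/\lambda$, if
\[
(1-\lambda)n\le x(W)\le(1+\lambda)n\qquad\text{for all four types $X$.}
\]
We split a balanced window as $W=W_1W_2W_3$. Here $W_1$ is the shortest prefix, and $W_3$ the shortest suffix, with $\lceil\lambda n\rceil$ rounds of type $A$. Thus $a(W_1)$ and $a(W_3)$ are $O(\lambda n)$, and $a(W_2)\ge n-O(\lambda n)$.

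At any moment during $W$, a bin is \emph{live} if it has already received a unit of $W$. A follower joins a live bin whenever some eligible live bin is waiting. This has the following consequence.

\begin{lemma}\label{lem:follow}
Fix a module, one kind of follower in it, and a segment $J$ of $W$. Consider the bins eligible for these followers that receive a leader or a rider between the start of $W$ and the end of $J$. Suppose that $J$ supplies more such followers than there are such bins. Then every eligible bin that receives a leader or a rider in $W$ before $J$ receives a follower during $W$, by the end of $J$.
\end{lemma}
\begin{proof}
A live waiting bin has received a leader or a rider in $W$, and it takes only one follower. So some follower in $J$ does not join a live bin. At that moment no eligible live bin is waiting. Finally, every bin is waiting just after it receives a leader or a rider.
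\end{proof}

\begin{lemma}\label{lem:pair}
If $W$ is balanced, then a pair module for $X$ saves at least $\min\{\lambda n,\,x(W_2)\}$.
\end{lemma}
\begin{proof}
Call a bin \emph{complete} if it has a leader and a follower that both belong to $W$. The module receives $4a(W)+2x(W)$ units of total weight $4a(W)+x(W)$. So its saving is the number of complete bins minus $x(W)$.

Let $u$ be the cut just after the last round in which a following $A$ fails to join a live bin, or the start of $W$ if there is no such round. Every leading half-unit of $W$ before $u$ gets a follower before $u$. Every following $A$ of $W$ after $u$ completes a bin. Hence at least $x({<}u)+2a({>}u)$ complete bins are led by half-units, where ${<}u$ and ${>}u$ denote the parts of $W$ before and after $u$. In the same way, for some cut $v$, at least $2a({<}v)+x({>}v)$ complete bins are led by $A$'s.

If $u\le v$, then these two numbers add up to at least $2a(W)\ge x(W)+\lambda n$. If $u>v$, then they add up to
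\[
x(W)+x(J)+2a({<}v)+2a({>}u),
\]
where $J$ is the segment between $v$ and $u$. In this case either $a({<}v)+a({>}u)\ge\lambda n$, or $J$ contains $W_2$.
\end{proof}

We call a balanced window \emph{separated} if $b(W_2)$, $c(W_2)$ and $d(W_2)$ are all less than $\lambda n$. The next three lemmas deal with such windows.

\begin{lemma}\label{lem:rider}
Let $W$ be separated, and consider a rider module. Let $\Delta$ be the number of its debts in $W_1$ whose bins are still waiting at the end of $W_1$. (Thus $\Delta=0$ in a rider module for $C$.)
\begin{itemize}
\item[(i)] The saving is at least $\omega-\Delta-O(\lambda n)$, where $\omega$ is the weight of the riders of $W$ placed in the module.
\item[(ii)] Let $J\in\{W_1,W_3\}$. Among the riders of $J$ that come after the first $\lceil\theta n\rceil$ host rounds of $J$, only $O(\lambda n)$ select a bin led by an $A$.
\item[(iii)] If $W_1$ has at least $3\theta n$ host rounds, then $\Delta=O(\lambda n)$.
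\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $g(J)$ be the number of host rounds in a segment $J$. Each $A$ of $W$ has weight $1$ and pays for its bin. The half-units of $W$ weigh $Kg(W)$ in total. Call a bin \emph{exposed} if it receives a unit of $W$ but no $A$ of $W$. We must show that at most $Kg(W)+\Delta+O(\lambda n)$ bins are exposed. For small $\lambda$ we have
\begin{equation}\label{eq:many}
Kg(W)+x(W)\le(2K+1)(1+\lambda)n<4Ka(W_2).
\end{equation}
We classify the exposed bins by the first unit of $W$ that they receive.

\emph{The first unit is in $W_1$.} By~\eqref{eq:many}, Lemma~\ref{lem:follow} applies to the following $A$'s of $W_2$. So no such bin that is led by a half-unit is exposed. A bin led by an $A$ either receives a following half-unit in $W_1$ or is counted by $\Delta$. This gives at most $Kg(W_1)+\Delta$ bins.

\emph{The first unit is in $W_2$.} This unit is not an $A$. Since $W$ is separated, there are $O(\lambda n)$ such bins.

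\emph{The first unit is in $W_3$.} By~\eqref{eq:many}, throughout $W_3$ some bin opened by a leading $A$ of $W_2$ is waiting and has not been selected. So the following half-units and the riders of $W_3$ are placed only in live bins. The first unit is therefore a leading half-unit, and there are at most $Kg(W_3)$ such bins.

(ii) The first $\lceil\theta n\rceil$ host rounds of $J$ open at least $K\theta n=2n$ waiting bins. During $J$, at most $(1+\lambda)n$ of these are selected, and $O(\lambda n)$ of them receive a follower. So one of them remains available, and every later rider of $J$ selects a bin opened during $J$. Only $O(\lambda n)$ such bins are led by an $A$, and each is selected at most once.

(iii) Let $J$ be the part of $W_1$ after its first $\lceil\theta n\rceil$ host rounds. It has at least $\theta n$ host rounds, so it supplies at least $2n$ following half-units. At most $n+O(\lambda n)$ bins led by an $A$ receive a leader or a rider in $W_1$. By Lemma~\ref{lem:follow}, no debt before $J$ is counted by $\Delta$. By (ii), there are $O(\lambda n)$ debts in $J$.
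\end{proof}

\begin{lemma}\label{lem:token}
If $W$ is separated and has $z$ activated rounds, then a token module saves at least $z/3-O(\lambda n)$.
\end{lemma}
\begin{proof}
A follower weighs $1$ and a leader weighs $1/3$. So the saving is $z/3$ minus the number of leaders of $W$ that get no follower during $W$. We will find a cut $u$ after which $W$ has at least $n/5$ rounds of type $B$, but only $O(\lambda n)$ activated rounds. Since $8n/5>(1+\lambda)n\ge z$, Lemma~\ref{lem:follow} then shows that all leaders of $W$ before $u$ get a follower during $W$, which proves the lemma. As $W$ is separated, one of the following cases holds.

\emph{Case 1: $b(W_3)\ge0.45n$.} Let $u$ be the cut just after the first $\lceil n/5\rceil$ rounds of type $B$ in $W_3$. These rounds push at least $8n/5$ blanks on $S_2$, which is popped at most $(1+\lambda)n$ times during $W$. So every element popped from $S_2$ between $u$ and the end of $W$ was pushed during $W_3$. At most $a(W_3)=O(\lambda n)$ of these elements are tokens.

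\emph{Case 2: $b(W_1)\ge0.45n$.} Let $v$ be the cut just after the first $\lceil\theta n\rceil$ rounds of type $B$ in $W_1$, and let $u$ be the cut just after the next $\lceil n/5\rceil$ such rounds. As in Case 1, every element popped from either stack between $u$ and the end of $W$ was pushed after $v$. It remains to count the tokens pushed on $S_2$ after $v$ during $W$. The $A$-rounds outside $W_2$ push $O(\lambda n)$ of them. The $A$-rounds of $W_2$ come after $u$, so they move only tokens of debts that occur between $v$ and the end of $W_2$. There are $O(\lambda n)$ such debts, by Lemma~\ref{lem:rider}(ii) and because $d(W_2)<\lambda n$.

In both cases at least $0.45n-n/5-\theta n-2\ge n/5$ rounds of type $B$ come after $u$.
\end{proof}

\begin{lemma}\label{lem:sep}
If $W$ is separated, then the rider modules and token modules together save at least $n/30$.
\end{lemma}
\begin{proof}
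Let $\Delta$ refer to the rider module for $D$. This module places all its riders, and each weighs $1/14$. By Lemma~\ref{lem:rider}(i), it saves at least $n/14-\Delta-O(\lambda n)$. By Lemmas~\ref{lem:rider}(i) and~\ref{lem:token}, each of the other $2R$ modules saves at least $-O(\lambda n)$. If $\Delta\le n/28$, then the total is at least $n/28-O(\lambda n)\ge n/30$.

Assume now that $\Delta>n/28$. The rider module for $D$ still saves at least $-n-O(\lambda n)$, since $\Delta\le d(W)$. We will find $R$ modules that each save at least $\theta n/6-O(\lambda n)$. As $R\theta/6=2$, the total is then at least $n-O(\lambda n)\ge n/30$.

By Lemma~\ref{lem:rider}(iii), we have $b(W_1)+c(W_1)<3\theta n$. So most $B$-rounds lie in $W_3$. Let $u$ be the cut just after the first $\lceil\theta n\rceil$ rounds of type $B$ in $W_3$.

\emph{Case 1: at least $\theta n$ rounds of type $C$ come after $u$.} By Lemma~\ref{lem:rider}(ii), each rider module for $C$ places at least $\theta n-O(\lambda n)$ riders, each of weight $1/6$. Lemma~\ref{lem:rider}(i) gives the required saving.

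\emph{Case 2: fewer than $\theta n$ rounds of type $C$ come after $u$.} Call a token \emph{marked} if it comes from a debt in $W_1$. There are more than $n/28$ marked tokens, and we follow them through the two stacks.

During $W_1W_2$, at most $n+24\theta n+O(\lambda n)$ elements are pushed on $S_1$. During $W_2$, at least $n-O(\lambda n)$ elements are popped from it. If a marked token is still on $S_1$ at the end of $W_2$, then all these pops removed elements pushed during $W_1W_2$. Hence at most $24\theta n+O(\lambda n)$ marked tokens remain on $S_1$ at that time. The others have been moved to $S_2$.

Between the start of $W$ and $u$ there are at most $4\theta n+O(\lambda n)$ rounds of type $B$. So at most $n+32\theta n+O(\lambda n)$ elements are pushed on $S_2$ in this period. Between the start of $W_3$ and $u$, at least $n-4\theta n-O(\lambda n)$ elements are popped from $S_2$. By the same argument, at most $36\theta n+O(\lambda n)$ of the tokens moved during $W_1W_2$ remain on $S_2$ at $u$.

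Every other marked token has activated a round of $W$. So $W$ has at least $n/28-60\theta n-O(\lambda n)\ge n/50$ activated rounds. By Lemma~\ref{lem:token}, each token module saves at least $n/150-O(\lambda n)$, which is more than required.
\end{proof}

We can now choose the remaining constants and finish the proof.

\begin{proof}[Proof of Theorem~\ref{thm:largeUB}]
Fix $\lambda\le1/4$ small enough for the preceding lemmas. Let $U_0$ be an absolute upper bound on the number of units that one round supplies to the rider and token modules together. Put $Q=\lceil(5U_0+1)/\lambda\rceil$. Let $U$ bound the number of units that one round supplies to all modules. Put $\beta=\lambda/100$ and $\kappa=h_1-h_{1,5}>0$, and choose an integer $N\ge84U/(\beta\kappa)$. Then $N\ge21U$, so every round has enough jobs to supply its units.

We first show that the total saving on a balanced window is at least $n/30$. By Lemma~\ref{lem:pair}, no pair module has a negative saving. If the window is separated, then Lemma~\ref{lem:sep} applies. Otherwise the pair modules save at least $Q\lambda n$. A module loses at most $1$ for each unit, so the other modules lose at most $4(1+\lambda)U_0n\le5U_0n$. The total saving is then at least $n$.

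Now let $W$ be any window, and put $\nu=\BP(W)$. From here on, $O(1)$ may depend on all the constants. Fix an optimal packing of $W$, and call a bin of this packing \emph{light} if it weighs at most $h_{1,5}$. Any bin holds at most $42$ typed jobs. So $W$ has at most $42\nu/N+4$ rounds, and the total saving is always at least $-\beta\kappa\nu/2-4U$. There are three cases.
\begin{itemize}
\item If $\nu<2N/\lambda$, then $w(W)$ minus the total saving is at most $O(1)$.
\item If at least $\beta\nu$ bins are light, then $w(W)\le(h_1-\beta\kappa)\nu$. So $w(W)$ minus the total saving is at most $(h_1-\beta\kappa/2)\nu+O(1)$.
\item Otherwise, by Lemma~\ref{lem:stable}, $W$ has between $(1-\beta)\nu$ and $(1+41\beta)\nu$ jobs of each type. The number of rounds of a type differs by at most $1$ from the number of its jobs divided by $N$. Hence $W$ is balanced with $n=\nu/N\ge2/\lambda$. So $w(W)$ minus the total saving is at most $(h_1-\frac1{30N})\nu$.
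\end{itemize}
Put $\varepsilon=\frac12\min\{\beta\kappa/2,\frac1{30N}\}$, and choose $M>42$ with $h_1/(M-1)\le\varepsilon$. Since $w(W)\le h_1\nu$, the bound~\eqref{eq:total} shows that every window $W$ touches at most $(h_1-\varepsilon)\BP(W)+O(1)$ bins. The theorem follows from Lemma~\ref{lem:windows}(i).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We studied how closely the number of rented servers can follow an optimal repacking at every instant, when jobs have equal duration and cannot be moved. Without an additive term, the factor $2$ of \NF is optimal. With an additive term, the constant $h_r$ of \HA is optimal for online algorithms exactly when the size bound is at most $1/2$. For sizes at most $1/3$, it is also the exact asymptotic price of forbidding migration in the total cost. Our upper bounds use equal durations only through the order of departures, so they hold whenever jobs finish in the order in which they arrive.

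Two questions remain open. The first is the exact value of $\rho(1)$, which lies strictly between $1.688$ and $h_1\approx1.69103$. The second is the price of forbidding migration in the total cost when $\alpha>1/3$. There the intervals in the proof of Theorem~\ref{thm:offline} no longer fit in one period, and long-running servers call for a different argument.

\end{document}
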